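\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\bf An Optimal $\log\log n$ Anchor Count for Approximating Shapley Vectors\\
in Monotone Vector Measure Games with Small Players}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bf Abstract}

In a product game, one Shapley value, the anchor, yields all the others up to a certified error
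(Wei and Wei 2025). We ask how many anchors are needed when no formula for the game is available.
Each of \(n\ge3\) players has \(d\) known weights, \(w_i\in[0,\Delta]^d\) with
\(\sum_iw_i=(1,\dots,1)\), and
\[
v(S)=f\Bigl(\sum_{i\in S}w_i\Bigr).
\]
The rule \(f\) is nondecreasing, runs from \(0\) to \(1\), and is otherwise arbitrary.

Our main theorem splits the players, using the weights alone, into
\(L\le\lceil\log_2\log_2n\rceil\) classes \(E_k\). For every rule there are vectors
\(\lambda_k\in\R^d\) with
\[
\sum_{k=1}^L\sum_{i\in E_k}\bigl|\phi_i-\langle\lambda_k,w_i\rangle\bigr|
\le Cd^2\sqrt\Delta\;\Gamma(f).
\]
Here \(C\) is an absolute constant and \(\Gamma(f)\) measures how much of the growth of
\(f(t,\dots,t)\) occurs near \(t=0\) or \(t=1\). For a voting rule with diagonal quota \(q\) it equals
\(\min\{q,1-q\}^{-1/2}\). Only \((d-1)L\) coefficients are free, and they can be estimated from the
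same number of randomly chosen anchors.

This count is optimal, even among adaptive and nonlinear schemes. Fix \(d\ge2\), restrict to
\(\Gamma(f)\le3\), and ask for a small fixed expected \(\ell_1\) error \(\varepsilon\). If
\(\Delta=n^{-1/\alpha}\), where \(\alpha>1\) is not a power of two, then for large \(n\) the worst
case requires exactly \((d-1)\lceil\log_2\alpha\rceil\) anchors. If \(\Delta=1/\log_2n\), it requires
\((d-1+o(1))\log_2\log_2n\), as \(n\to\infty\) and then \(\varepsilon\to0\).

\section{Known methods for Shapley vectors and the remaining gap}\label{sec:intro}

The Shapley value (Shapley 1953) pays each player its expected marginal contribution when the
players arrive in random order. In voting, reliability and attribution problems one usually wants
the whole vector \(\phi=(\phi_1,\dots,\phi_n)\). It therefore matters how many of these \(n\) numbers
carry independent information.

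\subsection{Exact and sampling methods}

\paragraph{\bf Multilinear extension (Owen 1972).}
Each \(\phi_i\) is an integral over \(t\in[0,1]\) of the expected marginal contribution to a
coalition that contains every other player independently with probability \(t\). For product games
the integrand is explicit, and Gauss--Legendre quadrature evaluates the integral (Mohammadi et al.\
2026).

\medskip
\paragraph{\bf Permutation sampling (Castro, G\'omez, and Tejada 2009).}
Averaging over random orders works for every game, but makes no use of similarities between
players. In a voting game each order credits a single player, so at least of order \(n\) orders are
needed before most players have been credited at all.

\subsection{The gap and the scope of this study}\label{sec:scope}

\paragraph{\bf 1. The study of Wei and Wei.}
For the network game \(T(S)=1-\prod_{i\in S}(1-p_i)\), Wei and Wei (2025) use the identity
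\(\phi_i=(p_i/p_1)\phi_1+p_i(p_i-p_1)B_i\), where \(B_i\) is a one-dimensional integral that they
estimate with certified error. They observe that an unrestricted game admits no such propagation.
The other examples in their survey, airport games and nearest-neighbour games, also rest on
explicit formulas.

\medskip
\paragraph{\bf 2. The gap.}
Often all that is known is that worth increases with a few additive resources, such as population
and seats, or capital and labour. The rule that combines them may be discontinuous, nonconvex, or a
black box. Do a few Shapley values still determine the others approximately, and how many are needed?

\medskip
\paragraph{\bf 3. Scope.}
We treat \(d\) resources, of which no player holds a share larger than \(\Delta\), and an arbitrary
nondecreasing rule. All errors are measured in \(\ell_1\). The upper bounds are proportional to the
quantity \(\Gamma(f)\) of Definition~\ref{def:rule}, and some factor of this kind is unavoidable
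(Remark~\ref{rem:gamma}).
\begin{itemize}
\item The Shapley vector lies within \(Cd^2\sqrt\Delta\,\Gamma(f)\) of an explicit affine space. This
space does not depend on \(f\) and has dimension at most \((d-1)\lceil\log_2\log_2n\rceil\)
(Theorem~\ref{thm:main}).
\item A nearby point can be found from randomly chosen anchors (Theorem~\ref{thm:anchors}), or from
a number of evaluations of the game that is polylogarithmic in \(n\) (Theorem~\ref{thm:sampling}).
\item For \(d\ge2\) the dimension and the number of anchors have matching lower bounds
(Theorem~\ref{thm:lower} and Corollary~\ref{cor:law}), and the order \(\sqrt\Delta\) of the error
cannot be improved (Proposition~\ref{prop:rate}).
\end{itemize}
The double logarithm has a simple origin. Rank the players by size. We show that one linear formula
serves all ranks from \(N\) to nearly \(N^2\). Beyond that, the players can be so numerous that their
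total fluctuates by less than one larger player's weight. A rule can then tell the two groups apart
and reward them at different rates.

\subsection*{Organization of the Paper}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} defines the games and
the classes. Section~\ref{sec:identity} derives an anchor identity for a smoothed rule.
Section~\ref{sec:error} bounds its errors and proves the main theorem. Section~\ref{sec:anchors}
gives the recovery schemes, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:law} the
resulting counts. Appendix~I constructs the smoothing kernel.

\section{Related work: linear relations among Shapley values}\label{sec:related}

\subsection{Smooth rules}
For nonatomic probability measures \(\mu_1,\dots,\mu_d\) and continuously differentiable \(f\), the
value of \(f\circ\mu\) is \(\sum_j\lambda_j\mu_j\) with
\(\lambda_j=\int_0^1\partial_jf(t,\dots,t)\,dt\). It is the limit of the Shapley values of finite
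approximations (Kannai 1966; Aumann and Shapley 1974). Thus a single linear formula serves all the
players.

\subsection{Rules that are not smooth}

\paragraph{\bf One weight.}
Neyman (1982) proved that the Shapley vector of a weighted voting game tends in \(\ell_1\) to the
normalized weights as \(\Delta/\min\{q,1-q\}\to0\), where \(q\) is the quota. This is the closest
predecessor of our main theorem, and it underlies his existence theorems for asymptotic values
(Neyman 1981, 1988). Kurz (2018) studies quantitative bounds of this type for several power indices.
Bennett et al.\ (2020) show that the Shapley indices of a regular threshold function are close to an
affine function of its weights.

\medskip
\paragraph{\bf Several weights.}
Two-house majority games need not have an asymptotic value. Neyman and Smorodinsky (2004) prove
existence for a class of nonsmooth vector measure games with infinitely many, sufficiently varied,
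atoms. Hart and Neyman (1988) showed that a value of a nonatomic vector measure game need not be a
linear combination of the measures. Our results measure, for finite games, how far this linearity can
fail.

\subsection{Position of this work}
To our knowledge, the dimension bound for arbitrary monotone rules and the matching lower bounds are
new. Several of the tools are not.
\begin{enumerate}
\item Lemma~\ref{lem:bessel} is Bessel's inequality for the projections of Hoeffding (1948).
\item Smoothing a threshold with a band-limited kernel is classical. For a multivariate version, see
Diakonikolas, Kane, and Nelson (2010).
\item Lemma~\ref{lem:volume} is an \(\ell_1\) form of volume sampling (Deshpande et al.\ 2006;
Derezi\'nski and Warmuth 2017; Dan et al.\ 2019).
\item Lemma~\ref{lem:cube} is the known bound for the widths of a cube (Pietsch 1974).
\end{enumerate}
Proofs of all four are included.

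\section{Random set representation of games with \(d\) weights}\label{sec:setup}

Let \(E=\{1,\dots,n\}\), \(n\ge3\), and \(\one=(1,\dots,1)\in\R^d\). Vectors are compared
coordinatewise, and \(\dist\) denotes \(\ell_1\) distance in \(\R^n\). The letter \(C\) stands for
absolute constants, which may differ between occurrences.

\subsection{Weights and rules}

\begin{definition}\label{def:rule}
Let \(0<\Delta\le1\). A \emph{weight system} consists of \(w_1,\dots,w_n\in[0,\Delta]^d\) with
\(\sum_iw_i=\one\). Put \(w(S)=\sum_{i\in S}w_i\). A \emph{rule} is a coordinatewise nondecreasing
function \(f:[0,1]^d\to[0,1]\) with \(f(0)=0\) and \(f(\one)=1\). We write \(\phi(f)\) for the Shapley
vector of the game \(S\mapsto f(w(S))\), and set
\[
q_y=\inf\{t\in[0,1]:f(t\one)\ge y\},\qquad
\Gamma(f)=\int_0^1\frac{dy}{\sqrt{\min\{q_y,1-q_y\}}}\in[\sqrt2,\infty].
\]
\end{definition}

The vector \(\phi(f)\) is nonnegative with sum \(1\). The number \(\Gamma(f)\) depends only on the
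restriction of \(f\) to the diagonal. If \(f(t\one)=t\), then \(\Gamma(f)=2\sqrt2\). If \(f\) takes only
the values \(0\) and \(1\) and switches at \(q\one\), then \(\Gamma(f)=\min\{q,1-q\}^{-1/2}\).

\begin{example}
Suppose that device \(i\) supplies service \(j\) with probability \(p_{ij}\in(0,1)\), independently of
the other devices. The availability \(1-\prod_{i\in S}(1-p_{ij})\) of service \(j\) is an increasing
function of \(\sum_{i\in S}-\ln(1-p_{ij})\). After normalization, every nondecreasing function of \(d\)
availabilities that separates \(\emptyset\) from \(E\) is therefore a game of our form. So is every
monotone Boolean combination of \(d\) weighted majorities in which \(\emptyset\) loses and \(E\) wins.
\end{example}

\subsection{The classes and the affine space}

For each \(j\), list the players in nonincreasing order of \(w_{ij}\), breaking ties arbitrarily. The
\emph{rank} of a player is the smallest of its \(d\) positions. At most \(dm\) players have rank at
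most \(m\).

Fix a parameter \(\rho\ge2\); the basic choice is \(\rho=2\). Put
\begin{equation}\label{eq:mk}
m_k=\Delta^{-1}\,4^k\rho^{\,2^k-1}\quad(k\ge0),\qquad L=\min\{k\ge1:m_k\ge n\}.
\end{equation}
Since \(m_k\ge2^{2^k}\) for \(k\ge1\), we have \(L\le\lceil\log_2\log_2n\rceil\). Define
\[
U_1=E,\qquad U_k=\{i:\text{the rank of \(i\) exceeds }m_{k-1}\}\quad(k\ge2),\qquad
E_k=U_k\setminus U_{k+1}.
\]
The classes \(E_1,\dots,E_L\), some of which may be empty, partition \(E\).

\begin{definition}\label{def:space}
Let \(\mathcal V\) be the set of \(x\in\R^n\) for which there are \(\lambda_1,\dots,\lambda_L\in\R^d\)
with \(x_i=\langle\lambda_k,w_i\rangle\) for all \(k\) and \(i\in E_k\). Let
\(\mathcal A\subseteq\mathcal V\) consist of those \(x\) for which, with \(\lambda_0=\one/d\), one can
also require
\begin{equation}\label{eq:flux}
\langle\lambda_k-\lambda_{k-1},\,w(U_k)\rangle=0,\qquad k=1,\dots,L.
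\end{equation}
\end{definition}

In terms of \(\mu_k=\lambda_k-\lambda_{k-1}\),
\begin{equation}\label{eq:telescope}
x_i=\langle\lambda_0,w_i\rangle+\sum_{k=1}^L\langle\mu_k,w_i\rangle\,1[i\in U_k].
\end{equation}
If \(w(U_k)=0\), the \(k\)-th term vanishes. Otherwise \eqref{eq:flux} confines \(\mu_k\) to a
hyperplane. Hence \(\mathcal A\) is an affine space with \(\dim\mathcal A\le(d-1)L\). It contains the
probability vector \((\langle\lambda_0,w_i\rangle)_i\).

\subsection{Arrival times}

Let \(T_1,\dots,T_n\) be independent and uniform on \([0,1]\). Put \(S_t=\{i:T_i\le t\}\),
\(X_t=w(S_t)\) and \(X_t^{i}=w(S_t\setminus\{i\})\). For bounded Borel functions \(F\) on \(\R^d\) and
\(a\) on \([0,1]\), define
\begin{gather*}
\Phi_i^a(F)=\int_0^1a(t)\,\Ex\bigl[F(X_t^i+w_i)-F(X_t^i)\bigr]dt,\\
\|F\|_*=\Bigl(\Ex\Bigl[\Bigl(\int_0^1|F(X_t)|\,dt\Bigr)^2\Bigr]\Bigr)^{1/2}.
\end{gather*}
For \(a\equiv1\), Owen's formula says that \(\Phi_i^a(F)\) is the Shapley value of \(i\) in the game
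\(F\circ w\). The chain rule for the multilinear extension gives
\begin{equation}\label{eq:eff}
\sum_{i\in E}\Phi_i^a(F)=\int_0^1a(t)\,\frac{d}{dt}\Ex F(X_t)\,dt .
\end{equation}

\section{From \(d\) numbers to the values of all light players}\label{sec:identity}

\subsection{Scales and light players}

Fix a real number \(N>0\), the \emph{resolution}. Call coordinate \(j\) \emph{active} if at least
\(N\) players have \(w_{ij}>0\). For active \(j\), let \(\delta_j>0\) be the largest solution of
\begin{equation}\label{eq:scale}
\sum_{i\in E}\min\{1,w_{ij}/\delta_j\}=N,
\end{equation}
which exists by continuity. For inactive \(j\) put \(\delta_j=0\). Player \(i\) is \emph{light} at
resolution \(N\) if \(w_{ij}\le\delta_j/d\) for every \(j\).

\begin{lemma}\label{lem:light}
Every player in \(U_k\) is light at resolution \(N=m_{k-1}/d\).
\end{lemma}

\begin{proof}
For \(k=1\) we have \(N=1/(d\Delta)\). All coordinates are active and \(\delta_j=d\Delta\), so every
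player is light.

Let \(k\ge2\). Suppose that \(w_{ij}>\delta_j/d\) and that \(i\) has position \(p\) in the \(j\)-th list.
If \(j\) is inactive, then \(p<N\). If \(j\) is active, each of the first \(p\) players contributes at
least \(1/d\) to \eqref{eq:scale}. In both cases \(p\le dN=m_{k-1}\), so \(i\notin U_k\).
\end{proof}

\subsection{The anchor identity}

Appendix~I provides a Schwartz function \(\kappa\ge0\) on \(\R\) with
\begin{equation}\label{eq:kernel}
\int\kappa=1,\qquad\int|\kappa^{(r)}|\le1,\qquad\int s^2|\kappa^{(r)}(s)|\,ds\le C
\qquad\text{for all }r\ge0 .
\end{equation}
Let \(g:\R^d\to\{0,1\}\) be Borel and nondecreasing. With \(K(\xi)=\prod_j\kappa(\xi_j)\) and
\(\delta\circ\xi=(\delta_j\xi_j)_j\), its smoothing at resolution \(N\) is
\[
F(x)=\int_{\R^d}g(x-\delta\circ\xi)\,K(\xi)\,d\xi .
\]
This function is smooth in the active coordinates. Write \(D_j=\delta_j\partial_j\). For a
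multi-index \(\nu\) supported on the active coordinates,
\begin{equation}\label{eq:deriv}
D^\nu F(x)=\int g(x-\delta\circ\xi)\,\partial^\nu K(\xi)\,d\xi,\qquad|D^\nu F|\le1 .
\end{equation}
For active \(j\) put \(u_{ij}=w_{ij}/\delta_j\). Let \(b_1(t)=t-\frac12\), and for \(r\ge2\) let
\(b_r(t)=B_r/r!\), where \(B_r\) is the \(r\)-th Bernoulli number. Then \(|b_r|\le2^{-r}\) on \([0,1]\).

\begin{proposition}[Anchor identity]\label{prop:identity}
Let \(a\) be bounded and Borel. Put \(\lambda_j=\int_0^1a(t)\,\Ex\,\partial_jF(X_t)\,dt\) for active
\(j\), and \(\lambda_j=0\) otherwise. For every light player \(i\),
\[
\Phi_i^a(F)=\langle\lambda,w_i\rangle-\sum_{r\ge1}\ \sum_{j_1,\dots,j_r\ \mathrm{active}}
u_{ij_1}\cdots u_{ij_r}\,\Phi_i^{ab_r}(D_{j_1}\cdots D_{j_r}F).
\]
\end{proposition}

\begin{proof}
A light player has weight zero in the inactive coordinates. Hence \(h(s)=F(X_t^i+sw_i)\) is smooth,
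and
\[
h^{(r)}(s)=\Bigl[\Bigl(\sum_ju_{ij}D_j\Bigr)^rF\Bigr](X_t^i+sw_i).
\]
Since \(\sum_ju_{ij}\le1\), \eqref{eq:deriv} gives \(|h^{(r)}|\le1\) for all \(r\). The
Euler--Maclaurin formula for \(h'\) on \([0,1]\) reads
\[
\frac{h'(0)+h'(1)}2=h(1)-h(0)+\sum_{r=2}^{2m}\frac{B_r}{r!}\bigl[h^{(r)}(1)-h^{(r)}(0)\bigr]+R_m,
\]
with \(|R_m|\le4(2\pi)^{-2m}\sup|h^{(2m+1)}|\). Let \(m\to\infty\) and add
\((t-\frac12)(h'(1)-h'(0))\) to both sides:
\[
(1-t)h'(0)+t\,h'(1)=h(1)-h(0)+\sum_{r\ge1}b_r(t)\bigl[h^{(r)}(1)-h^{(r)}(0)\bigr].
\]
Player \(i\) belongs to \(S_t\) with probability \(t\), independently of \(X_t^i\). So the left side has
expectation \(\sum_{j\ \mathrm{active}}w_{ij}\,\Ex\,\partial_jF(X_t)\). The series converges
uniformly, and we may take expectations, multiply by \(a(t)\) and integrate term by term.
\end{proof}

Like the identity of Wei and Wei, this writes a value as a linear term with shared coefficients plus
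a correction. Here the corrections have no closed form. We bound them for all players together.

\section{Error analysis}\label{sec:error}

\subsection{Two estimates for the arrival process}

\begin{lemma}\label{lem:bessel}
Let \(0<\theta<\frac12\), and let \(a\) vanish outside \([\theta,1-\theta]\). For every bounded Borel
function \(G\) on \(\R^d\),
\[
\Bigl(\sum_{i\in E}\Phi_i^a(G)^2\Bigr)^{1/2}\le\sqrt{2/\theta}\;\sup|a|\;\|G\|_* .
\]
\end{lemma}

\begin{proof}
Let \(Y=\int_0^1a(t)G(X_t)\,dt\) and \(Y_i=\Ex[Y\mid T_i]\). The variable \(Y_i\) is constant on
\(\{T_i<\theta\}\) and constant on \(\{T_i>1-\theta\}\). The two constants differ by \(\Phi_i^a(G)\), and
both events have probability \(\theta\). Hence \(\Var Y_i\ge\frac\theta2\Phi_i^a(G)^2\).

The variables \(Y_i-\Ex Y\) are the projections of \(Y\) onto mutually orthogonal subspaces of
\(L^2\). Therefore \(\sum_i\Var Y_i\le\Ex Y^2\le\sup|a|^2\|G\|_*^2\).
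\end{proof}

The next lemma says that \(X_t\) crosses a thin layer around the boundary of \(\{g=1\}\) quickly,
however irregular that boundary is.

\begin{lemma}\label{lem:cross}
With \(N\), \(\delta\) and \(g\) as in Section~\ref{sec:identity}, for every \(\xi\in\R^d\),
\[
\|g(\cdot-\delta\circ\xi)-g\|_*\le C\,\frac{\|\xi\|_\infty+\ln(2d)}{N}.
\]
\end{lemma}

\begin{proof}
Let \(r=\|\xi\|_\infty\). By monotonicity it is enough to bound the \(L^2\) norm of
\[
\tau=\int_0^1\bigl[g(X_t+r\delta)-g(X_t-r\delta)\bigr]dt .
\]
We claim that
\begin{equation}\label{eq:tail}
\Prob(\tau>h)\le2d\,e^{-Nh/16}\qquad\text{for }h>8r/N .
\end{equation}
Granting this, put \(h_0=(8r+16\ln(2d))/N\). Then \(\Prob(\tau>h_0+s)\le e^{-Ns/16}\) for \(s\ge0\),
so \((\Ex\tau^2)^{1/2}\le h_0+16\sqrt2/N\), as required.

To prove \eqref{eq:tail} we may assume \(h<1\). Let \(\sigma\) be the first time at which
\(g(X_t+r\delta)=1\), with \(\sigma=1\) if there is none. This is a stopping time. If \(\tau>h\), then
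\(\sigma<1-h\), \(g(X_\sigma+r\delta)=1\) and \(g(X_{\sigma+h}-r\delta)=0\). By monotonicity some
coordinate \(j\) of \(X_{\sigma+h}-X_\sigma\) is less than \(2r\delta_j\). This coordinate is
necessarily active. With \(c_i=\min\{1,w_{ij}/\delta_j\}\) we then have
\begin{equation}\label{eq:event}
\sigma<1-h\qquad\text{and}\qquad Z:=\sum_ic_i\,1[\sigma<T_i\le\sigma+h]<2r\le Nh/4 .
\end{equation}
It remains to show, for a fixed active \(j\), that \eqref{eq:event} has probability at most
\(2e^{-Nh/16}\).

A sum \(W\) of independent \([0,1]\)-valued variables satisfies
\begin{equation}\label{eq:chernoff}
\Ex e^{-W}\le\exp\bigl(-(1-e^{-1})\Ex W\bigr)\le\exp\bigl(-\tfrac58\Ex W\bigr).
\end{equation}
The process
\[
M_t=\frac h{1-t}\sum_ic_i\,1[T_i>t],\qquad0\le t\le1-h,
\]
is a martingale, with mean \(Nh\) by \eqref{eq:scale}. Its final value is a sum to which
\eqref{eq:chernoff} applies. Doob's inequality for the submartingale \(e^{-M_t}\) gives
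\[
\Prob\Bigl(\inf_{t\le1-h}M_t<Nh/2\Bigr)\le e^{Nh/2}e^{-5Nh/8}=e^{-Nh/8}.
\]
Given the history up to \(\sigma\), the remaining arrival times are independent and uniform on
\((\sigma,1)\). So on \(\{\sigma<1-h\}\) the variable \(Z\) is conditionally a sum of the same kind,
with mean \(M_\sigma\). If \(M_\sigma\ge Nh/2\), the conditional probability that \(Z\le Nh/4\) is at
most \(e^{Nh/4}e^{-5Nh/16}=e^{-Nh/16}\). Adding the two probabilities completes the proof.
\end{proof}

\subsection{The error at one resolution}

\begin{proposition}\label{prop:one}
Let \(0<\theta<\frac14\). Let \(a\) be the continuous function that is \(0\) outside
\([\theta,1-\theta]\), is \(1\) on \([2\theta,1-2\theta]\), and is linear in between. Let
\(N,g,F,\lambda\) be as in Section~\ref{sec:identity}. Then, for every \(H\subseteq E\),
\begin{align}
\sum_{i\ \mathrm{light}}\bigl|\Phi_i^a(F)-\langle\lambda,w_i\rangle\bigr|
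&\le\frac{Cd}{\sqrt{\theta N}},\label{eq:A}\\
\sum_{i\in H}\bigl|\Phi_i^a(F-g)\bigr|&\le\frac{C\sqrt{d|H|}}{\sqrt\theta\,N},\label{eq:B}\\
\Bigl|\sum_{i\in E}\Phi_i^a(F-g)\Bigr|&\le\frac{C\sqrt d}{\theta N}.\label{eq:C}
\end{align}
\end{proposition}

\begin{proof}
By \eqref{eq:kernel}, every multi-index \(\nu\) satisfies \(\int|\partial^\nu K|\le1\) and
\(\int\|\xi\|_2^2|\partial^\nu K|\le Cd\). Hence \(\int\|\xi\|_\infty|\partial^\nu K|\le C\sqrt d\) by
Cauchy--Schwarz. The integral
\[
\int\bigl[g(x-\delta\circ\xi)-g(x)\bigr]\partial^\nu K(\xi)\,d\xi
\]
equals \(F(x)-g(x)\) for \(\nu=0\). For \(\nu\ne0\) supported on the active coordinates it equals
\(D^\nu F(x)\), because \(\int\partial^\nu K=0\). Minkowski's inequality and Lemma~\ref{lem:cross} give
\begin{equation}\label{eq:star}
\|F-g\|_*\le C\sqrt d/N,\qquad\|D^\nu F\|_*\le C\sqrt d/N\quad(\nu\ne0),
\end{equation}
uniformly in \(\nu\).

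Now \eqref{eq:B} follows from Lemma~\ref{lem:bessel} and Cauchy--Schwarz. For \eqref{eq:C}, integrate
\eqref{eq:eff} by parts and use \(|a'|\le1/\theta\).

For \eqref{eq:A}, light players have \(u_{ij}\le1/d\), so \eqref{eq:scale} gives
\(\sum_{i\ \mathrm{light}}u_{ij}^2\le N/d\). For fixed \(j_1,\dots,j_r\), Cauchy--Schwarz,
Lemma~\ref{lem:bessel} and \eqref{eq:star} yield
\[
\sum_{i\ \mathrm{light}}u_{ij_1}\cdots u_{ij_r}\bigl|\Phi_i^{ab_r}(D_{j_1}\cdots D_{j_r}F)\bigr|
\le d^{1-r}\sqrt{\frac Nd}\cdot2^{-r}\sqrt{\frac2\theta}\cdot\frac{C\sqrt d}N .
\]
Sum over the at most \(d^r\) tuples and over \(r\ge1\), and apply Proposition~\ref{prop:identity}.
\end{proof}

For fixed \(d\) and \(\theta\), the bound \eqref{eq:A} covers all ranks above \(dN\), while \eqref{eq:B}
is small for all ranks well below \(N^2\). The thresholds \eqref{eq:mk} are chosen to fit this range.

\subsection{The main theorem}

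\begin{theorem}\label{thm:main}
There is an absolute constant \(C_0\) with the following property. For every weight system and every
\(\rho\ge2\), the affine space \(\mathcal A\) of Definition~\ref{def:space}, whose dimension is at most
\((d-1)L\), satisfies
\[
\dist\bigl(\phi(f),\mathcal A\bigr)\le\eta(f):=C_0\,d^2\sqrt{\rho\Delta}\;\Gamma(f)
\qquad\text{for every rule }f .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to voting rules.} For \(0<y<1\) let \(f_y=1[f\ge y]\). These rules define
finitely many games, and \(\phi(f)=\int_0^1\phi(f_y)\,dy\). The distance to \(\mathcal A\) is a convex
function. So it is enough to fix \(y\), put \(\theta=\frac18\min\{q_y,1-q_y\}\), and prove
\begin{equation}\label{eq:goal}
\dist\bigl(\phi(f_y),\mathcal A\bigr)\le Cd^2\sqrt{\rho\Delta/\theta}.
\end{equation}
The left side is at most \(2\), so we may assume \(\Delta\le\theta\).

Put \(g(x)=1\) if \(x\ge w(S)\) for some \(S\) with \(f_y(w(S))=1\), and \(g(x)=0\) otherwise. Then \(g\)
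is Borel and nondecreasing on \(\R^d\), and \(g\circ w=f_y\circ w\).

\smallskip
\emph{Step 2: early and late arrivals.} Take \(a\) as in Proposition~\ref{prop:one} and put
\(\psi_i=\Phi_i^a(g)\). Marginal contributions are nonnegative, so \eqref{eq:eff} gives
\[
\beta:=\|\phi(f_y)-\psi\|_1\le\Prob\bigl(f_y(X_{2\theta})=1\bigr)
+\Prob\bigl(f_y(X_{1-2\theta})=0\bigr).
\]
In the first event some coordinate of \(X_{2\theta}\) is at least \(q_y\ge8\theta\). In the second,
some coordinate of \(X_{1-2\theta}\) is at most \(q_y\le1-8\theta\). Each coordinate of \(X_t\) has mean
\(t\) and variance at most \(t(1-t)\Delta\). Chebyshev's inequality gives
\(\beta\le d\Delta/(9\theta)\le d\sqrt{\Delta/\theta}\).

\smallskip
\emph{Step 3: one resolution for each class.} Let \(F_k\) and \(\lambda_k\) be the smoothing of \(g\)
and the vector of Proposition~\ref{prop:identity} at resolution \(N=m_{k-1}/d\). By \eqref{eq:mk},
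\[
\frac1{m_{k-1}}\le4^{1-k}\Delta,\qquad\frac{\sqrt{m_k}}{m_{k-1}}=2^{2-k}\sqrt{\rho\Delta}.
\]
Apply Lemma~\ref{lem:light} and Proposition~\ref{prop:one} with \(H=E\setminus U_{k+1}\), so that
\(|H|\le dm_k\). With \(\varepsilon_k=Cd^2\,2^{-k}\sqrt{\rho\Delta/\theta}\) we obtain
\begin{align}
\sum_{i\in U_k}\bigl|\Phi_i^a(F_k)-\langle\lambda_k,w_i\rangle\bigr|&\le\varepsilon_k,\label{eq:Ak}\\
\sum_{i\notin U_{k+1}}\bigl|\Phi_i^a(F_k)-\psi_i\bigr|&\le\varepsilon_k,\label{eq:Bk}\\
\Bigl|\sum_{i\in E}\bigl(\Phi_i^a(F_k)-\psi_i\bigr)\Bigr|&\le\varepsilon_k.\label{eq:Ck}
\end{align}
The last line uses \(\Delta\le\theta\). Define \(x\in\mathcal V\) by
\(x_i=\langle\lambda_k,w_i\rangle\) on \(E_k\). Both \eqref{eq:Ak} and \eqref{eq:Bk} cover \(E_k\), so
\(\|x-\psi\|_1\le2\sum_k\varepsilon_k\).

\smallskip
\emph{Step 4: the relations between classes.} Let \(W\) be \(U_k\) or \(U_{k+1}\). Then
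\(W\subseteq U_k\) and \(E\setminus W\subseteq E\setminus U_{k+1}\), so \eqref{eq:Ak}--\eqref{eq:Ck}
give
\[
\Bigl|\langle\lambda_k,w(W)\rangle-\sum_{i\in W}\psi_i\Bigr|\le3\varepsilon_k .
\]
Put \(\mu_k=\lambda_k-\lambda_{k-1}\), with \(\lambda_0=\one/d\), and
\(\omega_k=\langle\mu_k,w(U_k)\rangle\). For \(k\ge2\), use the last display with \(W=U_k\) at the
indices \(k\) and \(k-1\). This gives \(|\omega_k|\le3\varepsilon_k+3\varepsilon_{k-1}\). Since
\(\sum_i\psi_i=1-\beta\), we also have \(|\omega_1|\le3\varepsilon_1+\beta\).

If \(w(U_k)=0\), then \(\omega_k=0\). Otherwise replace \(\mu_k\) in \eqref{eq:telescope} by
\(\mu_k-\omega_k\one/\langle\one,w(U_k)\rangle\). This enforces \eqref{eq:flux} and, as the weights are
nonnegative, moves \(x\) by exactly \(|\omega_k|\) in \(\ell_1\). The resulting point lies in
\(\mathcal A\), within \(2\beta+8\sum_k\varepsilon_k\) of \(\phi(f_y)\). This proves \eqref{eq:goal}.
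\end{proof}

\begin{remark}
For \(d=1\) the space \(\mathcal A\) is the single point \(w\), and Theorem~\ref{thm:main} implies the
theorem of Neyman (1982). The number of classes matters only for \(d\ge2\).
\end{remark}

\section{From the anchors to the remaining Shapley values}\label{sec:anchors}

\subsection{Choice of the anchors}

\begin{definition}
An \emph{anchor scheme} with \(D\) anchors knows the weight system but not the rule. It selects at
most \(D\) players, possibly at random and adaptively, and is told their exact Shapley values. It
then outputs a vector \(\hat\phi\). Its choices and output may be arbitrary Borel functions of the
answers and of its random seed. Its \emph{error} on \(f\) is \(\Ex\|\hat\phi-\phi(f)\|_1\).
\end{definition}

\begin{lemma}\label{lem:volume}
Let \(V\) be the column space of an \(n\times D\) matrix \(Q\) of rank \(D\). Choose a set \(I\) of \(D\)
rows with probability proportional to \(|\det Q_I|\). For \(x\in\R^n\), let \(P_Ix\) be the element of
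\(V\) that agrees with \(x\) on \(I\). Then
\[
\Ex\|x-P_Ix\|_1\le(D+1)\dist(x,V).
\]
\end{lemma}

\begin{proof}
Subtracting a nearest point of \(V\), we may assume \(\|x\|_1=\dist(x,V)\). If \(\det Q_I\ne0\) and
\(i\notin I\), then
\[
|\det Q_I|\,|(x-P_Ix)_i|=\bigl|\det[Q\,|\,x]_{I\cup\{i\}}\bigr|.
\]
To see this, subtract \(P_Ix\) from the last column. Each set \(J\) of size \(D+1\) arises as
\(I\cup\{i\}\) at most \(D+1\) times. Expanding along the last column,
\[
\sum_{|J|=D+1}\bigl|\det[Q\,|\,x]_J\bigr|\le\sum_J\sum_{i\in J}|x_i|\,|\det Q_{J\setminus\{i\}}|
\le\|x\|_1\sum_{|I|=D}|\det Q_I| .
\]
Division by \(\sum_I|\det Q_I|\) gives the claim.
\end{proof}

\begin{theorem}\label{thm:anchors}
For every weight system and \(\rho\ge2\) there are nonadaptive anchor schemes with
\begin{enumerate}
\item[(a)] \((d-1)L\) anchors and error at most \(((d-1)L+1)\,\eta(f)\) on every rule \(f\);
\item[(b)] \(dL\) anchors and error at most \((d+1)\,\eta(f)\) on every rule \(f\).
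\end{enumerate}
In {\rm(b)}, once the classes and the anchor values are known, the output takes \(O(nd+Ld^3)\)
arithmetic operations.
\end{theorem}

\begin{proof}
For (a), fix \(x^0\in\mathcal A\) and apply Lemma~\ref{lem:volume} to \(V=\mathcal A-x^0\) and
\(x=\phi(f)-x^0\). Then use Theorem~\ref{thm:main}.

For (b), apply the lemma in each class to
\(V_k=\{(\langle\lambda,w_i\rangle)_{i\in E_k}:\lambda\in\R^d\}\), which has dimension at most \(d\).
The distances in the classes add up to \(\dist(\phi(f),\mathcal V)\le\eta(f)\). The output requires
one linear system of size at most \(d\) per class and one inner product per player.
\end{proof}

\subsection{Comparison with permutation sampling}

When exact anchors are too expensive, the same structure can be used to improve a sampling estimate.

\begin{theorem}\label{thm:sampling}
For every weight system, \(\rho\ge2\) and integer \(m\ge1\), there is a randomized estimator that
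evaluates the game at most \(m\lceil\log_2n\rceil\) times and satisfies, for every rule \(f\),
\[
\Ex\|\hat\phi-\phi(f)\|_1\le(d+1)\,\eta(f)+d\sqrt{L/m}.
\]
\end{theorem}

\begin{proof}
Write \(\phi=\phi(f)\). Draw a uniform order of the players and a uniform \(y\in(0,1)\). Bisection
finds the first player at which the worth reaches \(y\), using at most \(\lceil\log_2n\rceil\)
evaluations. That player is \(i\) with probability \(\phi_i\). Let \(\tilde\phi\) be the empirical
distribution of \(m\) independent draws.

Regard \(V_k\) as a subspace of \(\ell_1(E_k)\). By Auerbach's lemma it has a basis \(e_{kj}\) of unit
vectors whose coordinate functionals have norm \(1\). By the Hahn--Banach theorem these functionals
are given by vectors \(e^*_{kj}\) supported on \(E_k\), with entries in \([-1,1]\). Then
\(Px=\sum_{k,j}\langle e_{kj}^*,x\rangle e_{kj}\) is a projection onto \(\mathcal V\) of \(\ell_1\) norm
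at most \(d\). Hence \(\|\phi-P\phi\|_1\le(d+1)\eta(f)\).

Take \(\hat\phi=P\tilde\phi\), and put \(p_k=\sum_{i\in E_k}\phi_i\). The variance of
\(\langle e^*_{kj},\tilde\phi\rangle\) is at most \(p_k/m\), so
\[
\Ex\|P\tilde\phi-P\phi\|_1\le d\sum_k\sqrt{p_k/m}\le d\sqrt{L/m}.\qedhere
\]
\end{proof}

Thus \(O(d^2\varepsilon^{-2}\log n\log\log n)\) evaluations give the whole vector with expected error
\(\varepsilon+(d+1)\eta(f)\). By contrast, the unprojected estimate \(\tilde\phi\) is supported on at
most \(m\) players and has error at least \(1-m\max_i\phi_i\).

\section{Lower bounds}\label{sec:lower}

\subsection{Cubes of Shapley vectors}

\begin{lemma}\label{lem:cube}
Let \(\pi:\R^n\to\R^M\) be linear with \(\|\pi x\|_1\le\|x\|_1\). Let \(c\in\R^M\) and \(b>0\). Suppose
that vectors \(x(z)\), \(z\in\{\pm1\}^M\), satisfy \(\pi x(z)=c+bz\). Then every affine space
\(\mathcal B\subseteq\R^n\) of dimension at most \(D\) is at distance at least \(b(M-D)\) from some
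\(x(z)\).
\end{lemma}

\begin{proof}
The vectors \(u\) for which \(\langle u,\pi(\cdot)\rangle\) is constant on \(\mathcal B\) form a subspace
of dimension at least \(M-D\). A vertex \(u\) of its intersection with \([-1,1]^M\) has at least \(M-D\)
coordinates equal to \(\pm1\). Choose \(z\) with \(\langle u,z\rangle=\|u\|_1\). The functional
\(\langle u,\pi(\cdot)\rangle\) has norm at most \(1\) and is constant on \(\mathcal B\). Its values at
\(x(z)\) and \(x(-z)\) differ by at least \(2b(M-D)\), and the claim follows.
\end{proof}

\begin{proposition}\label{prop:construction}
Let \(d\ge2\) and \(\ell\ge1\) be integers, let \(M=(d-1)\ell\), and suppose that
\begin{equation}\label{eq:size}
n\ge d\,(2048\,\ell/\Delta)^{2^{\ell-1}} .
\end{equation}
There is a weight system whose players of nonzero weight fall into types \((k,j)\), \(k\le\ell\),
\(j\le d\), with equal weights within each type, such that the following holds. For every
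\(\zeta=(\zeta_{kj})_{k\le\ell,\,j<d}\in[-1,1]^M\) there is a Lipschitz rule \(f_\zeta\) with
\(f_\zeta(t\one)=t\) under which the total Shapley value of type \((k,j)\) is exactly
\begin{equation}\label{eq:totals}
\frac1{2M}+\frac{\zeta_{kj}}{12M}\quad(j<d),\qquad
\frac1{2\ell}-\frac1{12M}\sum_{j'<d}\zeta_{kj'}\quad(j=d).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the weights.} Let \(R=1024\,\ell\), \(n_1=\lceil1/\Delta\rceil\), \(n_{k+1}=Rn_k^2\) and
\(s_k=1/(\ell n_k)\). Type \((k,j)\) consists of \(n_k\) players with weight \(s_k\le\Delta\) in
coordinate \(j\) and \(0\) in the others. The weights sum to \(\one\). Since
\(Rn_\ell=(Rn_1)^{2^{\ell-1}}\), the number of these players is at most \(2dn_\ell\le n\). The remaining
players get weight \(0\).

\smallskip
\emph{Step 2: a function with a separate slope for each size.} Put \(A_k=n_k/(8n_{k-1})\ge2\) for
\(k\ge2\). Call \(c\in\mathbb Z^\ell\) \emph{typical} if \(|c_k|\le A_k\) for all \(k\ge2\). For
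\(z\in\R^\ell\) and typical \(c\), set
\[
h_z\Bigl(\sum_ks_kc_k\Bigr)=\sum_kz_ks_kc_k .
\]
If typical vectors \(c\) and \(c'\) first differ at index \(p\), then
\[
\sum_{k>p}s_k|c_k-c_k'|\le\sum_{k>p}\frac{s_{k-1}}4\le\frac{s_p}2 .
\]
So the two arguments differ by at least \(\frac12s_p|c_p-c'_p|\), and the two values by at most
\(\frac32\|z\|_\infty s_p|c_p-c'_p|\). Thus \(h_z\) is well defined and \(3\|z\|_\infty\)-Lipschitz on
its domain, which is symmetric, locally finite and unbounded. Extend it to \(\R\) by linear
interpolation. The extension is odd, is linear in \(z\), and has the same Lipschitz bound.

\smallskip
\emph{Step 3: its Shapley values.} Fix \(j<d\) and consider the game
\(S\mapsto h_z(w(S)_j-w(S)_d)\). Let \(c_k(t)\) be the number of players of type \((k,j)\) in \(S_t\)
minus the number of type \((k,d)\). It has mean \(0\) and variance at most \(n_k/2\). For \(k\ge2\),
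\[
\Prob\bigl(|c_k(t)|>A_k/2\bigr)\le\frac{2n_k}{A_k^2}=\frac{128}R=\frac1{8\ell}.
\]
With probability at least \(\frac78\), therefore, \(c(t)\) is typical and stays so when any one player
is added or removed. In that event a player of type \((k,j)\) has marginal contribution \(z_ks_k\).
Otherwise the contribution differs from \(z_ks_k\) by at most \(4\|z\|_\infty s_k\).

It follows that type \((k,j)\) has total value \((Bz)_k/\ell\), where the matrix \(B\) satisfies
\(\|Bz-z\|_\infty\le\frac12\|z\|_\infty\). In particular \(B\) is invertible and
\(\|B^{-1}z\|_\infty\le2\|z\|_\infty\). Exchanging types \((k,j)\) and \((k,d)\) for all \(k\) changes the
sign of the game, so type \((k,d)\) has total value \(-(Bz)_k/\ell\). All other players are null.

\smallskip
\emph{Step 4: the rule.} Put \(z^j=\frac12B^{-1}(\zeta_{kj})_k\), so that \(\|z^j\|_\infty\le1\), and
\[
f_\zeta(x)=\frac{x_d}2+\frac1{2(d-1)}\sum_{j<d}\Bigl[x_j+\frac13h_{z^j}(x_j-x_d)\Bigr].
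\]
Each \(\frac13h_{z^j}\) is \(1\)-Lipschitz and vanishes at \(0\). Hence \(f_\zeta\) is nondecreasing in
every coordinate and \(f_\zeta(t\one)=t\). Step~3 and the linearity of the Shapley value give
\eqref{eq:totals}.
\end{proof}

\subsection{The dimension and the number of anchors}

\begin{theorem}\label{thm:lower}
Let \(d\ge2\), assume \eqref{eq:size}, and let \(D<M=(d-1)\ell\). Put \(\gamma=1-D/M\). For the weight
system and the rules of Proposition~\ref{prop:construction}, all of which have \(\Gamma=2\sqrt2\):
\begin{enumerate}
\item[(a)] every affine space of dimension at most \(D\) is at distance at least \(\gamma/12\) from
some \(\phi(f_\zeta)\);
\item[(b)] every anchor scheme with \(D\) anchors has error at least \(\gamma^2/(48d^3)\) on some
\(f_\zeta\).
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let \(\pi\) sum the coordinates within each type \((k,j)\), \(j<d\). Apply Lemma~\ref{lem:cube} with
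\(b=1/(12M)\).

(b) Draw \(\zeta\) uniformly from \([-1,1]^M\). It is enough to bound the average error for each fixed
seed, so assume that the scheme is deterministic. Reading an anchor amounts to reading one of the
totals \eqref{eq:totals}, or a zero. Define \(\hat\zeta_{kj}=12M(\pi\hat\phi)_{kj}-6\). Then
\[
\|\hat\phi-\phi(f_\zeta)\|_1\ge\frac{\|\hat\zeta-\zeta\|_1}{12M}.
\]
Call \(k\) \emph{open} if at least two of the types \((k,1),\dots,(k,d)\) are unread. An index that is
not open uses at least \(d-1\) anchors. So at least \(\ell-D/(d-1)=\gamma\ell\) indices are open.

Fix \(k\), indices \(j<j'\le d\), and \(s>0\). Let \(G\) be the event that types \((k,j)\) and \((k,j')\)
are unread and \(|\hat\zeta_{kj}-\zeta_{kj}|\le s\). Consider the lines along which \(\zeta_{kj}\)
increases, \(\zeta_{kj'}\) decreases at the same rate if \(j'<d\), and all other coordinates are fixed.
Along such a line only the totals of these two types change.

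If a line meets \(G\), the scheme therefore runs identically at all its points in the cube. So \(G\)
confines \(\zeta_{kj}\) to an interval of length \(2s\) on that line. When \(j'=d\), Fubini's theorem
gives \(\Prob(G)\le s\). When \(j'<d\), the lines are indexed by the other coordinates and by
\(\zeta_{kj}+\zeta_{kj'}\in[-2,2]\), and it gives \(\Prob(G)\le2s\).

Sum over the pairs \(j<j'\). The probability that \(k\) is open and
\(\max_{j<d}|\hat\zeta_{kj}-\zeta_{kj}|\le s\) is at most \(d^2s\). Take \(s=\gamma/(2d^2)\). The expected
number of indices \(k\) for which this maximum exceeds \(s\) is then at least \(\gamma\ell/2\). Hence
the average error is at least
\[
\frac1{12M}\cdot\frac{\gamma\ell}2\cdot\frac\gamma{2d^2}\ge\frac{\gamma^2}{48d^3}.\qedhere
\]
\end{proof}

\subsection{The order of the error}

\begin{proposition}\label{prop:rate}
Let \(d\ge2\), \(n=2m\) and \(\Delta=1/m\). There is a weight system for which every affine space of
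dimension at most \(n/4\) is at distance at least \(\sqrt\Delta/7\) from \(\phi(f)\), for some
\(\{0,1\}\)-valued rule with \(\Gamma(f)=\sqrt2\).
\end{proposition}

\begin{proof}
Take \(w_i=\frac1n(1+\epsilon_i,1-\epsilon_i,1,\dots,1)\), where
\(\epsilon_i=2^{-i}-\frac1n\sum_{p=1}^n2^{-p}\). Let \(f=0\) where \(x_1+x_2<1\) and \(f=1\) where
\(x_1+x_2>1\). On the remaining hyperplane let \(f\) be any \(\{0,1\}\)-valued function of \(x_1\). Every
such \(f\) is a rule with \(\Gamma(f)=\sqrt2\).

The coalitions on the hyperplane are those of size \(m\), and their first coordinates are distinct.
So their worths \(h(S)\in\{0,1\}\) can be prescribed freely. With \(S\) uniform of size \(m\),
\[
\phi_i=\frac1n\bigl(1+\Ex[h\mid i\in S]-\Ex[h\mid i\notin S]\bigr).
\]
Put \(\chi_p=1[2p-1\in S]-1[2p\in S]\) for \(p\le m\). Given \(z\in\{\pm1\}^m\), let
\(Z=\sum_pz_p\chi_p\) and \(h=1[Z>0]\). By symmetry,
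\[
\phi_{2p-1}-\phi_{2p}=\frac4n\,\Ex[h\chi_p]=z_p\,\frac{\Ex|Z|}{m^2},
\]
and \(\Ex|Z|\) does not depend on \(z\).

Let \(J\le m\) be the number of nonzero \(\chi_p\). Then \(\Ex J\ge m/2\), and given \(J\) the variable
\(Z\) is a sum of \(J\) independent signs. Comparing second and fourth moments gives
\(\Ex|Z|\ge\Ex\sqrt{J/3}\ge\Ex J/\sqrt{3m}\ge\sqrt{m/12}\). Lemma~\ref{lem:cube}, with
\((\pi x)_p=x_{2p-1}-x_{2p}\), yields the distance \(1/(2\sqrt{12m})\ge\sqrt\Delta/7\).
\end{proof}

\begin{remark}\label{rem:gamma}
Move the hyperplane to \(x_1+x_2=2/n\). Now the worths \(h_i\) of the singletons are free, and
\(\phi_i-\phi_p=(h_i-h_p)/(n-1)\). By Lemma~\ref{lem:cube}, every affine space of dimension at most
\(n/4\) misses one of these Shapley vectors by at least \(\frac14\). The factor \(\Gamma(f)\) therefore
cannot be omitted from Theorem~\ref{thm:main}.
\end{remark}

\section{The optimal number of anchors}\label{sec:law}

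\subsection{Matching the two bounds}

Let \(D_d(n,\Delta,\varepsilon)\) be the least \(D\) such that every weight system with parameters
\(n,d,\Delta\) admits an anchor scheme with \(D\) anchors and error at most \(\varepsilon\) on all rules
with \(\Gamma(f)\le3\).

\begin{corollary}\label{cor:law}
Fix \(d\ge2\).
\begin{enumerate}
\item[(a)] Let \(\alpha>1\) not be a power of two. There is \(\varepsilon_0(d,\alpha)>0\) such that, for
each \(\varepsilon\in(0,\varepsilon_0)\) and all sufficiently large \(n\),
\[
D_d(n,n^{-1/\alpha},\varepsilon)=(d-1)\lceil\log_2\alpha\rceil .
\]
\item[(b)] For each fixed \(\varepsilon>0\), as \(n\to\infty\),
\[
(d-1)\bigl(1-\sqrt{48d^3\varepsilon}\bigr)-o(1)
\le\frac{D_d(n,1/\log_2n,\varepsilon)}{\log_2\log_2n}\le d-1+o(1).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let \(\ell=\lceil\log_2\alpha\rceil\), so that \(2^{\ell-1}<\alpha<2^\ell\), and let
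\(M=(d-1)\ell\). Take \(\rho=\Delta^{-b}\) with \(b=(\alpha-1)/(2^\ell-1)\in(0,1)\). For large \(n\) we
have \(\rho\ge2\) and \(m_\ell\ge\Delta^{-\alpha}=n\), so \(L\le\ell\). Since \(\rho\Delta\to0\), the error
in Theorem~\ref{thm:anchors}(a) tends to \(0\).

Conversely, \eqref{eq:size} holds for large \(n\) because \(2^{\ell-1}<\alpha\). By
Theorem~\ref{thm:lower}(b), a scheme with \(M-1\) anchors has error at least
\(\varepsilon_0=1/(48d^3M^2)\).

(b) With \(\rho=2\), Theorem~\ref{thm:anchors}(a) uses at most \((d-1)\lceil\log_2\log_2n\rceil\)
anchors and has error \(O(\log\log n/\sqrt{\log n})\). For the lower bound take
\(\ell=\lfloor\log_2(\log_2n/\log_2\log_2n)\rfloor\). The right side of \eqref{eq:size} is then at most
\(n^{1/2+o(1)}\). Theorem~\ref{thm:lower}(b) forces
\(D\ge(d-1)\ell\,(1-\sqrt{48d^3\varepsilon})\).
\end{proof}

The first doubling locates the point at which a single linear formula, as in the Aumann--Shapley
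theory, stops being sufficient.

\begin{corollary}\label{cor:linear}
Let \(\mathcal W\) be the affine hull of the \(d\) vectors \((w_{ij})_{i\in E}\). For every weight system
and rule,
\[
\dist(\phi(f),\mathcal W)\le Cd^2\,\Delta\sqrt n\;\Gamma(f).
\]
If \(d\ge2\) and \(n\ge d(4096/\Delta)^2\), there are a weight system and a rule with
\(\Gamma(f)=2\sqrt2\) for which this distance is at least \(1/24\).
\end{corollary}

\begin{proof}
Since \(n\Delta\ge1\), we may take \(\rho=2n\Delta\) in Theorem~\ref{thm:main}. Then \(L=1\) and
\(\mathcal A=\mathcal W\). For the second statement use Theorem~\ref{thm:lower}(a) with \(\ell=2\) and
\(D=d-1\).
\end{proof}

\subsection{Limits of the results}
The bounds control the sum of the errors over all players. They give no relative guarantee for an
individual player, so they do not replace the per-player certificates available for product games.
The schemes of Section~\ref{sec:anchors} are randomized, and their errors are bounded in expectation.
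We count anchors and evaluations, and make no claim about the time needed to select an anchor or to
compute its value exactly. The constant \(C_0\) and the factor \(d^2\) have not been optimized.

\section{Appendix I. The smoothing kernel}

We construct a function satisfying \eqref{eq:kernel}. Take a nonzero, real, even, smooth function
supported in \([-\frac12,\frac12]\). Square its inverse Fourier transform and normalize the integral
to \(1\). The result is a Schwartz function \(\kappa_0\ge0\) whose Fourier transform is supported in
\([-1,1]\).

Let \(\chi\) be a Schwartz function whose Fourier transform equals \(1\) on \([-1,1]\). Then
\(\kappa_0=\kappa_0*\chi\), and hence \(\kappa_0^{(r+1)}=\kappa_0^{(r)}*\chi'\). The norm
\(\|h\|=\int(1+|s|)^2|h(s)|\,ds\) is submultiplicative under convolution. With
\(A=\max\{\|\kappa_0\|,\|\chi'\|\}\ge1\), it follows that \(\|\kappa_0^{(r)}\|\le A^{r+1}\).

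Put \(\kappa(s)=A^{-2}\kappa_0(A^{-2}s)\). Then \(\kappa\ge0\) and \(\int\kappa=1\), and
\[
\int|\kappa^{(r)}|\le A^{1-r}\le1\quad(r\ge1),\qquad
\int s^2|\kappa^{(r)}(s)|\,ds\le A^{5-r}\le A^5\quad(r\ge0).
\]
This proves \eqref{eq:kernel}.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aumann, R.~J., and Shapley, L.~S. (1974). \emph{Values of Non-Atomic Games}. Princeton University
Press.

Bennett, H., De, A., Servedio, R.~A., and Vlatakis-Gkaragkounis, E.-V. (2020). Reconstructing
weighted voting schemes from partial information about their power indices. arXiv:2007.09599.

Castro, J., G\'omez, D., and Tejada, J. (2009). Polynomial calculation of the Shapley value based on
sampling. \emph{Computers \& Operations Research} 36, 1726--1730.

Dan, C., Wang, H., Zhang, H., Zhou, Y., and Ravikumar, P. (2019). Optimal analysis of
subset-selection based \(\ell_p\) low-rank approximation. \emph{NeurIPS}.

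Derezi\'nski, M., and Warmuth, M.~K. (2017). Unbiased estimates for linear regression via volume
sampling. \emph{NeurIPS}.

Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. (2006). Matrix approximation and projective
clustering via volume sampling. \emph{Theory of Computing} 2, 225--247.

Diakonikolas, I., Kane, D.~M., and Nelson, J. (2010). Bounded independence fools degree-2 threshold
functions. \emph{FOCS}. arXiv:0911.3389.

Hart, S., and Neyman, A. (1988). Values of non-atomic vector measure games: are they linear
combinations of the measures? \emph{Journal of Mathematical Economics} 17, 31--40.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of
Mathematical Statistics} 19, 293--325.

Kannai, Y. (1966). Values of games with a continuum of players. \emph{Israel Journal of Mathematics}
4, 54--58.

Kurz, S. (2018). Approximating power by weights. arXiv:1802.00497.

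Mohammadi, M., Reznikov, G., Sinitcyn, P., Muandet, K., and Chau, S.~L. (2026). QuadraSHAP:
\(\epsilon\)-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870.

Neyman, A. (1981). Singular games have asymptotic values. \emph{Mathematics of Operations Research}
6, 205--212.

Neyman, A. (1982). Renewal theory for sampling without replacement. \emph{Annals of Probability} 10,
464--481.

Neyman, A. (1988). Weighted majority games have asymptotic value. \emph{Mathematics of Operations
Research} 13, 556--580.

Neyman, A., and Smorodinsky, R. (2004). Asymptotic values of vector measure games. \emph{Mathematics
of Operations Research} 29, 739--775.

Owen, G. (1972). Multilinear extensions of games. \emph{Management Science} 18, P64--P79.

Pietsch, A. (1974). \(s\)-Numbers of operators in Banach spaces. \emph{Studia Mathematica} 51,
201--223.

Shapley, L.~S. (1953). A value for \(n\)-person games. In \emph{Contributions to the Theory of Games
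II}, 307--317. Princeton University Press.

Wei, J.~D., and Wei, G. (2025). An anchor-and-propagate scheme for certified \(O(n^2)\) computation of
Shapley vectors in cooperative product games. arXiv:2510.07572.

\endgroup

\end{document}
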